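\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Short Martingale Proof of the Growth Laws of the Powered Chinese Restaurant Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Growth Laws of the Powered Chinese Restaurant Process}
\institute{}
\maketitle

\begin{abstract}
The Powered Chinese Restaurant process is a clustering prior in which a table with $m$ clients has weight $m^r$. Poux-M\'edard, Velcin and Loudcher stated that its expected number of tables grows as a generalized harmonic number, of order $(1+r^2)/2$ for $r<1$ and of order $r$ for $r\geq 1$. For $0<r<1$ that order is incorrect: it must be $1/(2-r)$. We prove the corrected theorem for every $r\geq 0$, with the exact constant when $r\leq 1$. The proof has two steps. A martingale ties the population of each table to the number of tables opened after it, and adding up the populations then gives the number of tables. The same estimate describes the limit of the seating probabilities.
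\end{abstract}

\section{Introduction}
The Chinese Restaurant process is a standard prior for clustering when the number of clusters is unknown. Each client (an observation) joins a table (a cluster) with probability proportional to its population, or opens a new table. Raising the populations to a power $r$ strengthens or weakens this ``rich-get-richer'' effect \cite{Lu2018,PVL2021}. To choose $r$, one needs to know how many tables the prior produces from $n$ clients.

The difficulty is that the probability of opening a table depends on all the populations at once, through a normalizing sum. However, the \textit{odds} between joining a given table and opening a new one involve that table only. We therefore compare each population with the number of tables, and bring in the number of clients only at the end. The normalizing sum then never has to be estimated in order to count the tables.

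\section{Background}
\subsection{Motivation}
Write $H_s(n)=\sum_{j=1}^n j^{-s}$, with $H_s(0)=0$. The main theorem of \cite{PVL2021} (Proposition~3 there) says that the expected number of tables grows as $H_{(1+r^2)/2}(n)$ for $r<1$, and as $H_r(n)$ for $r\geq 1$. It is derived from a convergence statement (Proposition~1) and an estimate of the normalizing sum (Proposition~2).

For $r<1$, the derivation assumes that there are about $n^{(1-r)/2}$ tables and concludes that there are about $n^{(1-r^2)/2}$. When $0<r<1$ these two rates disagree, and neither is the true one. A proof of the theorem must therefore also correct its statement.

\subsection{Previous works}
\subsubsection{Dirichlet and Uniform processes}
Let $\alpha$ be the weight of a new table. For $r=1$ the expected number of tables is asymptotic to $\alpha\log n$ \cite{Korwar1973}. For $r=0$ it is asymptotic to $\sqrt{2\alpha n}$ \cite{Wallach2010}. In both cases the number of tables is a Markov chain on its own.

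\subsubsection{Powered process}
Lu, Li and Dunson \cite{Lu2018} proposed the process for $r>1$, and Poux-M\'edard, Velcin and Loudcher \cite{PVL2021} studied all $r\geq 0$. Gnedin \cite[Section~13]{Gnedin2026} recently considered the same rule under the name of nonlinear seating chain. We could consult only the opening of that section. We thus claim no priority for the corrected exponent, and cannot compare our proof with the arguments given there.

\subsubsection{Nonlinear urns}
With a fixed set of tables, the process is an urn with feedback \cite{Drinea2002}. The usual tool is Rubin's embedding into independent continuous-time birth processes \cite{Davis1990,Oliveira2005}. To count tables in that way, one would prove a law of large numbers for a growing family of birth processes, invert a random time change, and check uniform integrability. Our proof needs none of these steps.

The devices we use are classical. Martingales built from sums of reciprocal weights appear in the study of reinforced walks \cite{Limic2007} and of sublinear preferential attachment \cite{Dereich2009}. Bounding a martingale at all times through an exponential transform follows Ville \cite{Ville1939} and Freedman \cite{Freedman1975}. Our proof that a single table wins when $r>1$ is Rubin's argument, rewritten with characteristic functions.

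\subsection{Contributions}
Our Propositions~\ref{th-conv}, \ref{th-sum} and~\ref{th-tables} are precise and corrected versions of those of \cite{PVL2021}, with the same numbering. The proof of the main theorem consists of Lemma~\ref{lem-one}, Lemma~\ref{lem-sum} and the first three paragraphs of the proof of Proposition~\ref{th-tables}. It does not use Propositions~\ref{th-conv} and~\ref{th-sum}. Besides textbook convergence theorems and Jensen's inequality, we only need Ville's maximal inequality \cite{Ville1939}: a nonnegative martingale $M$ starting from $1$ satisfies
\begin{equation}
\label{eq-ville}
\Prob\Big(\sup_n M(n)>y\Big)\leq 1/y \qquad\text{for all } y>0 .
\end{equation}

\section{The model}
\subsection{Powered Chinese Restaurant process}
Fix $\alpha>0$ and $r\geq 0$. After $n$ clients there are $K_n$ tables, numbered in order of opening. Their populations are $N_k=N_k(n)$, and $S_n=\sum_{k\leq K_n}N_k^r$. The first client opens table $1$. Given the past, client $n+1$ chooses table $k$ with probability
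\begin{equation}
\label{eq-pcrp}
p_k(n)=
\begin{cases}
N_k^r/(\alpha+S_n) & \text{if } k\leq K_n,\\
\alpha/(\alpha+S_n) & \text{if } k=K_n+1.
\end{cases}
\end{equation}
We write $x_+=\max(x,0)$, and $x_n\sim y_n$ when $x_n/y_n\to 1$.

\subsection{The population of one table}
Set $X_k(n)=0$ as long as table $k$ is not open, and
\begin{equation}
\label{eq-X}
X_k(n)=K_n-k-\alpha H_r(N_k-1)\qquad\text{for } k\leq K_n .
\end{equation}
This is still $0$ when table $k$ opens. Afterwards, $X_k$ gains $1$ when a new table opens, loses $\alpha N_k^{-r}$ when table $k$ is chosen, and is otherwise unchanged. Its conditional mean increment is
\[
\frac{\alpha\cdot 1-N_k^r\cdot\alpha N_k^{-r}}{\alpha+S_n}=0 .
\]
So $X_k$ is a martingale of mean zero. We show that all these martingales are small compared with $K_n$, up to one additive random constant.

\begin{lemma}
\label{lem-one}
For every $\varepsilon\in(0,1)$ there is a random variable $D\geq 0$, with finite moments of all orders, such that
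\[
|X_k(n)|\leq \varepsilon K_n+D\qquad\text{for all } n \text{ and all } k\leq K_n .
\]
\end{lemma}
\begin{proof}
Let $b=\max(1,\alpha)$ and $\theta=\varepsilon/(4b)$, and fix $k$. The increments $\Delta_m=X_k(m)-X_k(m-1)$ satisfy $|\Delta_m|\leq b$. Hence the two products
\[
M_k^{\pm}(n)=\prod_{m=2}^n(1\pm\theta\Delta_m)
\]
are positive martingales starting from $1$.

Suppose $k\leq K_n$. Up to time $n$, the gains of $X_k$ add up to $K_n-k$ and its losses to $K_n-k-X_k(n)$. Therefore $\sum_{m=2}^n\Delta_m^2\leq b\,\big(2(K_n-k)+|X_k(n)|\big)$. Since $\log(1+x)\geq x-x^2$ for $|x|\leq 1/2$, we get
\[
\max_{\pm}\log M_k^{\pm}(n)\geq\theta|X_k(n)|-\theta^2\sum_{m=2}^n\Delta_m^2
\geq\frac{\theta}{2}\big(|X_k(n)|-\varepsilon K_n+\varepsilon k\big).
\]
Let $D$ be the supremum of $(|X_k(n)|-\varepsilon K_n)_+$ over all $n$ and $k\leq K_n$. If $D>x\geq 0$, then some $M_k^{\pm}$ exceeds $e^{\theta(x+\varepsilon k)/2}$ at some time. By Eq.~\ref{eq-ville},
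\[
\Prob(D>x)\leq 2e^{-\theta x/2}\sum_{k\geq 1}e^{-\theta\varepsilon k/2}.
\]
The series converges, so $D$ has an exponential tail.
\qed
\end{proof}

\subsection{Adding up the populations}
For $0\leq r<1$, put
\begin{equation}
\label{eq-const}
q=\frac{1}{1-r},\qquad \gamma=\frac{1}{2-r}=\frac{q}{q+1},\qquad
a_n=(\alpha\gamma)^{\gamma}\,\frac{n^{1-\gamma}}{1-\gamma}.
\end{equation}
The last definition is equivalent to $a_n^{q+1}=(q+1)(\alpha q)^q\,n$.

\begin{lemma}
\label{lem-sum}
Let $0\leq r<1$ and $\varepsilon\in(0,1)$. There is an integrable random variable $D'$ such that, for all $n$ and all $k\leq K_n$,
\begin{gather}
\big|\alpha qN_k^{1/q}-(K_n-k)\big|\leq\varepsilon K_n+D', \label{eq-shape}\\
\frac{a_n-D'}{1+\varepsilon}\leq K_n\leq\frac{a_n+D'}{1-\varepsilon}. \label{eq-sandwich}
\end{gather}
\end{lemma}
\begin{proof}
Take $D'=D+\alpha q+1$, and write $K=K_n$, $R=\varepsilon K+D'$ and $u_k=\alpha qN_k^{1/q}$. Comparing $H_r(m-1)$ with the integrals of $x^{-r}$ over $[1,m]$ and over $[0,m]$ gives $0\leq u_k-\alpha H_r(N_k-1)\leq\alpha q$. By Lemma~\ref{lem-one},
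\[
(K-x-R)_+\leq u_k\leq K-x+R\qquad\text{for } x\in[k-1,k].
\]
The case $x=k$ is Eq.~\ref{eq-shape}. Now raise these inequalities to the power $q$, integrate over $[k-1,k]$ and sum over $k\leq K$. The populations add up to $n$, so
\[
\frac{(K-R)_+^{q+1}}{q+1}\leq\sum_{k\leq K}u_k^q=(\alpha q)^q\,n\leq\frac{(K+R)^{q+1}}{q+1}.
\]
Thus $K-R\leq a_n\leq K+R$, which is Eq.~\ref{eq-sandwich}.
\qed
\end{proof}

\section{Properties of the process}
We now read the three propositions off the lemmas.

\subsection{Convergence}
\begin{prop}
\label{th-conv}
The following statements hold almost surely as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $r<1$, then $K_n\sim a_n$ and, with the convention $0^0=1$,
\begin{equation}
\label{eq-profile}
\max_{k\leq K_n}\big|K_n\,p_k(n)-q(1-k/K_n)^{q-1}\big|\to 0 .
\end{equation}
In particular $p_k(n)\sim 1/K_n$ for every fixed $k$, so the choice among any fixed finite set of tables becomes uniform.
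\item[(ii)] If $r=1$, the $p_k(n)$ converge to limits whose sum is $1$.
\item[(iii)] If $r>1$, one table receives all but finitely many clients, and its probability tends to $1$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Apply Lemma~\ref{lem-sum} along a sequence $\varepsilon\to 0$. Eq.~\ref{eq-sandwich} gives $K_n\sim a_n\to\infty$. Eq.~\ref{eq-shape} then gives $\alpha qN_k^{1/q}/K_n=1-k/K_n+o(1)$, uniformly in $k\leq K_n$. The map $x\mapsto x^{q-1}$ is uniformly continuous on $[0,2]$, and $q-1=qr$. Hence
\[
(\alpha q/K_n)^{q-1}N_k^r=(1-k/K_n)^{q-1}+o(1)
\]
uniformly in $k\leq K_n$. The average over $k$ of the right-hand side tends to $\int_0^1(1-x)^{q-1}dx=1/q$, so
\begin{equation}
\label{eq-SK}
S_n\sim\alpha\Big(\frac{K_n}{\alpha q}\Big)^q\to\infty .
\end{equation}
Inserting the last two displays in Eq.~\ref{eq-pcrp} gives Eq.~\ref{eq-profile}.

(ii) This case is classical. Once table $k$ is open, $p_k(n)=N_k/(\alpha+n)$ is a bounded martingale, so it converges. The limits add up to at most $1$. Those of the tables open at time $m$ already have expected sum $m/(\alpha+m)$, which tends to $1$ as $m\to\infty$. So the sum of all the limits is $1$ almost surely.

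(iii) Here $H_r\leq\zeta(r)<\infty$. Lemma~\ref{lem-one} with $k=1$ and $\varepsilon=1/2$ gives
\begin{equation}
\label{eq-finite}
K_\infty:=\lim_n K_n\leq 2\big(1+\alpha\zeta(r)+D\big)<\infty .
\end{equation}
It remains to show that two tables $k\neq l$ cannot both grow forever. For $t>0$ let
\[
\psi_t(m)=\prod_{j\geq m}(1+\mathrm{i}\,t\,j^{-r})^{-1},\qquad \psi_t(\infty)=1 .
\]
The product converges, $\psi_t(m)\to 1$ as $m\to\infty$, and $|\psi_t(m)|\leq\min(1,m^r/t)$.

Let $A$ be the event that both tables are open at a given time $n_0$. On $A$, put $Z_n=\psi_t(N_k(n))\,\overline{\psi_t(N_l(n))}$ for $n_0\leq n\leq\infty$. A client at table $k$ multiplies $Z_n$ by $1+\mathrm{i}\,tN_k^{-r}$, and a client at table $l$ multiplies it by $1-\mathrm{i}\,tN_l^{-r}$. By Eq.~\ref{eq-pcrp} these changes cancel in mean. So $Z$ is a bounded martingale, and
\[
\E(Z_\infty\mathbf{1}_A)=\E(Z_{n_0}\mathbf{1}_A).
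\]
Let $t\to\infty$. Then $Z_{n_0}$ tends to $0$, while $Z_\infty$ tends to the indicator of the event $B=\{N_k(\infty)=N_l(\infty)=\infty\}$. Bounded convergence gives $\Prob(A\cap B)=0$. A countable union over $k$, $l$ and $n_0$ completes the proof.
\qed
\end{proof}

Part (i) gives uniformity for fixed tables, which is the setting of the argument in \cite{PVL2021}. It also gives $\max_{k\leq K_n}|p_k(n)-1/K_n|\to 0$. For $0<r<1$, this cannot be improved to convergence in total variation, because recent tables lag behind. Indeed, by Eq.~\ref{eq-profile}, the total variation distance to the uniform law on the $K_n$ open tables tends to $\frac12\int_0^1|qx^{q-1}-1|\,dx>0$.

\subsection{Expected number of tables}
From now on we also use $\gamma=1/(2-r)$ at $r=1$.

\begin{prop}
\label{th-sum}
Almost surely, $S_n\sim\alpha\,(n/(\alpha\gamma))^{\gamma}$ if $r\leq 1$, and $S_n\sim n^r$ if $r\geq 1$. The same equivalents hold for $\E S_n$.
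\end{prop}
\begin{proof}
For $r=1$ we have $S_n=n$. For $r>1$, Proposition~\ref{th-conv}(iii) gives $S_n/n^r\to 1$. Since $S_n\leq n^r$, the expectations converge too.

For $r<1$, insert $K_n\sim a_n$ in Eq.~\ref{eq-SK}. By concavity $S_n\leq K_n^{1-r}n^r$, that is, $S_n/n^{\gamma}\leq(K_n/n^{1-\gamma})^{1-r}$. By Eq.~\ref{eq-sandwich}, $\sup_n K_n/n^{1-\gamma}$ is integrable, so dominated convergence applies.
\qed
\end{proof}

\begin{prop}
\label{th-tables}
If $0\leq r\leq 1$, then
\[
\E K_n\sim(\alpha\gamma)^{\gamma}\,H_{\gamma}(n),\qquad \gamma=\frac{1}{2-r}.
\]
If $r>1$, then $\E K_n\leq 1+\alpha H_r(n-1)$, and $\E K_n\sim C\,H_r(n)$ for a constant $C=C(\alpha,r)\in(0,\infty)$. In that case, moreover, $\E K_{n+1}-\E K_n\sim\alpha n^{-r}$.
\end{prop}
\begin{proof}
For $r<1$, take expectations in Eq.~\ref{eq-sandwich} and divide by $a_n$. Letting $n\to\infty$ and then $\varepsilon\to 0$ gives $\E K_n\sim a_n$. This is the claim, since $H_\gamma(n)\sim n^{1-\gamma}/(1-\gamma)$.

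For $r=1$, Eq.~\ref{eq-pcrp} gives $\E K_n=\sum_{m=0}^{n-1}\alpha/(\alpha+m)\sim\alpha H_1(n)$.

For $r>1$, the identity $\E X_1(n)=0$ reads $\E K_n=1+\alpha\,\E H_r(N_1-1)$, which is at most $1+\alpha H_r(n-1)$. Thus $\E K_n$ and $H_r(n)$ both increase to finite positive limits, and $C$ is the ratio of these limits.

Finally, $n^r(\E K_{n+1}-\E K_n)=\alpha\,\E\big(n^r/(\alpha+S_n)\big)$. For $r>1$, the ratio inside the expectation tends to $1$ by Proposition~\ref{th-sum}. By convexity $S_n\geq K_n^{1-r}n^r$, so this ratio is at most $K_\infty^{r-1}$, which is integrable by Eq.~\ref{eq-finite}. Dominated convergence gives the last claim.
\qed
\end{proof}

At $r=0$ and $r=1$ we recover $\sqrt{2\alpha n}$ and $\alpha\log n$. In between, the number of tables has order $n^{(1-r)/(2-r)}$.

\section{Validation of the corrected exponent}
Since Proposition~\ref{th-tables} contradicts the exponent of \cite{PVL2021}, we give a check that uses neither lemma and holds for every $n$. Let $r<1$, and set $N_k=0$ for unopened tables. From $\E X_k(n)=0$ and Jensen's inequality,
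\[
(\E K_n-k)_+\leq\E(K_n-k)_+\leq\alpha q\,\E\big(N_k^{1/q}\big)\leq\alpha q\,(\E N_k)^{1/q}.
\]
Raising to the power $q$ and summing over $k\geq 1$ gives
\[
(\alpha q)^q\,n\geq\int_1^\infty(\E K_n-x)_+^q\,dx=\frac{(\E K_n-1)^{q+1}}{q+1}.
\]
Hence $\E K_n\leq 1+a_n$. For $\alpha=1$ and $r=1/2$ this reads $\E K_n\leq 1+(12n)^{1/3}$, which rules out the rate $n^{3/8}$ predicted in \cite{PVL2021}.

In general, the two exponents differ by
\[
\frac{1-r^2}{2}-\frac{1-r}{2-r}=\frac{r(1-r)^2}{2(2-r)} .
\]
This gap is positive on $(0,1)$ but stays below $0.046$, which may explain why it went unnoticed in the log-log plots of \cite{PVL2021}.

\section{Conclusion}
The growth of the Powered Chinese Restaurant process follows from one martingale per table, $K_n-k-\alpha H_r(N_k-1)$. For $r>1$ the harmonic term is bounded, so finitely many tables open. For $r<1$ the martingale gives the populations in terms of $K_n$, and their sum determines $K_n$. The theorem of \cite{PVL2021} on the expected number of tables holds as stated for $r=0$ and for $r\geq 1$. For $0<r<1$ it holds once the order $(1+r^2)/2$ is replaced by $1/(2-r)$.

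\end{document}
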